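\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The finite search for Morgan's problem:\\ a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal decoupling by static state feedback is studied for controllable systems with an input matrix of full column rank and at least as many inputs as outputs. A theorem of Vafiadis says that decoupling is possible exactly when a certain finite search over closed loop controllability indices succeeds. A short, self-contained proof is given, in which one polynomial identity is read in both directions. Two steps of the search have to be made precise: the change of coordinates that it presupposes is included among the unknowns, and its rank test is decided exactly. Examples show that the theorem is false if either correction is omitted.
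\end{abstract}

\section{Introduction}

Morgan \cite{Morgan} asked when static state feedback, together with a constant input transformation, can make the transfer matrix of a linear system diagonal and nonsingular. Falb and Wolovich \cite{FW} answered the question for square systems, and Koussiouris \cite{Kous} gave a criterion in terms of a matrix fraction description. With more inputs than outputs the input transformation is singular, and feedback can alter the structure of the system. Conditions for this case were proposed in \cite{DLM} and shown in \cite{HL} not to cover all systems. Ku\v{c}era \cite{Kucera} gave a general solution, in terms of lists of integers constrained by structural invariants. An approach through signal flow graphs is proposed in \cite{Xiao}. The starting point here is the paper of Vafiadis \cite{Vaf}. It describes a Decoupling Procedure which runs through the possible controllability indices (CI) of the closed loop system, and its Theorem 4.1 asserts that the problem is solvable if and only if the procedure returns a decoupling pair.

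The derivation in \cite{Vaf} passes through the Kronecker form of an augmented pencil. It also relies on the criterion of \cite{Kous}, on the description of controllability subspaces by Warren and Eckberg \cite{WE} and by Karcanias, and on the theorem on assignable CI \cite{HM}, a subject that goes back to Heymann \cite{Heymann}. The proof below uses none of these results. It shows that every feedback pair satisfies the identity (\ref{key}) with one of the polynomial matrices examined by the search, and that each such matrix of full coefficient rank satisfies it with some feedback pair. Letting $s\to\infty$ in the identity then gives both directions of the theorem. The search and its parametrisation are those of \cite{Vaf}. The tools are classical; they are credited where they appear and are proved in full. Only the controller form, which is needed to state the procedure, is taken from the literature.

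In two places the description in \cite{Vaf} calls for more than its explicit recipe does.
\begin{enumerate}
\item The rows appended to the input--state pencil are assumed to have a special form, on the ground that a change of coordinates produces it. The pseudocode never makes this change. Here it is represented by an unknown matrix $Z$ in the linear equations of the procedure.
\item The procedure must decide whether some choice of parameters makes a matrix $N_\alpha$ invertible, and a top to bottom elimination rule is suggested for this. The rule can miss such a choice. Here the question is decided exactly, by a finite computation.
\end{enumerate}
With these two corrections the theorem is proved for all systems considered in \cite{Vaf}, with the same set of configurations to be searched. Without them it is false.

Section \ref{sec:problem} fixes the notation and recalls the square case. Section \ref{sec:chain} establishes the correspondence between feedback pairs and polynomial matrices. The procedure and the theorem are in Section \ref{sec:solution}. Section \ref{sec:examples}, which is not part of the proof, shows that both corrections are needed.

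\section{Problem statement and background results}
\label{sec:problem}

Let
\begin{equation}
\label{sys}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times\ell}$, $C\in\R^{m\times n}$ and $m\le\ell$. The pair $(A,B)$ is controllable and $B$ is \emph{monic}, that is, of full column rank. The last condition is implicit in the normal form used in \cite{Vaf}. Right invertibility, also assumed there, will not be needed. For $F\in\R^{\ell\times n}$ and monic $G\in\R^{\ell\times m}$, the feedback $u=Fx+Gv$ gives the transfer matrix
\[
H_{F,G}(s)=C(sI-A-BF)^{-1}BG .
\]
The pair $(F,G)$ is a \emph{decoupling pair} if $H_{F,G}$ is diagonal and nonsingular. Morgan's problem is to find one.

The first step of the procedure is the usual change of state and input bases to a controller form, such as Popov's \cite{Luen,Kailath}. It does not affect solvability, and it is assumed to have been made. The state then consists of $\ell$ blocks, whose sizes $1\le\sigma_1\le\dots\le\sigma_\ell$ are the CI of $(A,B)$, and
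\[
\dot x_{h,t}=x_{h,t+1}\quad(1\le t<\sigma_h),\qquad \dot x_{h,\sigma_h}=(\Lambda x)_h+u_h
\]
for a constant matrix $\Lambda$. As in \cite{Vaf}, the two groups of equations are written $L(s)x=0$ and $(sK-\Lambda)x=u$, and $L(s)$ is called the input--state pencil. Thus, for polynomial matrices $X$ and $U$,
\begin{equation}
\label{split}
(sI-A)X=BU\quad\Longleftrightarrow\quad LX=0\ \text{ and }\ U=(sK-\Lambda)X .
\end{equation}

The \emph{order} of a nonzero rational row $h(s)$ is the integer $r$ for which $s^rh(s)$ has a finite nonzero limit as $s\to\infty$. For a rational matrix $H$, let $[H]_{hr}$ be the matrix of these limits, taken row by row, with zero rows left as zero. A square rational matrix $W$ is \emph{biproper} if $W(\infty)$ is finite and invertible. Since $W(\infty)$ annihilates no nonzero row,
\begin{equation}
\label{hr}
[HW]_{hr}=[H]_{hr}\,W(\infty)\qquad\text{for biproper }W .
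\end{equation}

\begin{lem}[Falb and Wolovich \cite{FW}]
\label{lem:square}
Let $H$ be the transfer matrix of a square system $(\hat A,\hat B,C)$, controllable or not. If $N=[H]_{hr}$ is invertible, the system has a decoupling pair.
\end{lem}

\begin{proof}
Let $c_i$ be row $i$ of $C$, and $r_i$ the order of row $i$ of $H=\sum_{t\ge1}C\hat A^{t-1}\hat Bs^{-t}$. Then $c_i\hat A^{t-1}\hat B$ is zero for $1\le t<r_i$ and is row $i$ of $N$ for $t=r_i$. Hence $y_i^{(r_i)}=(Rx+Nu)_i$, where $R$ has rows $c_i\hat A^{r_i}$. The feedback $u=N^{-1}(v-Rx)$ gives $y_i^{(r_i)}=v_i$.
\end{proof}

\section{Singular state feedback and chain matrices}
\label{sec:chain}

For integers $1\le\tau_1\le\dots\le\tau_m$, denoted $\tilde\sigma_j$ in \cite{Vaf}, put
\[
\Theta(s)=\diag\{s^{\tau_j}\},\qquad \tilde S(s)=\diag\{[1,s,\dots,s^{\tau_j-1}]^T\}.
\]
An $n\times m$ polynomial matrix whose column $j$ has degree less than $\tau_j$ is written uniquely as $X=Q_B\tilde S$. The columns of $Q_B$ are the coefficient vectors of the columns of $X$. The equation $LX=0$ says that block $h$ of column $j$ has the form
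\begin{equation}
\label{param}
w_{hj}(s)\,[1,s,\dots,s^{\sigma_h-1}]^T,\qquad \deg w_{hj}\le\tau_j-\sigma_h ,
\end{equation}
where $w_{hj}$ is a polynomial, zero if $\sigma_h>\tau_j$. The coefficients of the $w_{hj}$ are the \emph{parameters} of $Q_B$, which is the matrix with Toeplitz blocks used in \cite{Vaf}.

Call $X$ a \emph{chain matrix of type} $\tau$ if $LX=0$ and $Q_B$ is monic. The first $\tau_1+\dots+\tau_i$ columns of $Q_B$ are then independent, and by (\ref{param}) they vanish in all blocks with $\sigma_h>\tau_i$. Therefore
\begin{equation}
\label{adm}
\tau_1+\dots+\tau_i\le\sum_{h:\ \sigma_h\le\tau_i}\sigma_h,\qquad i=1,\dots,m .
\end{equation}
These are the inequalities \cite[(28)]{Vaf} from which the finite list $\mathcal I$ of admissible CI is computed. So the type of every chain matrix belongs to $\mathcal I$.

A chain matrix $X$ and a pair $(F,G)$ will be said to \emph{match} if there is a polynomial matrix $D$ such that
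\begin{equation}
\label{key}
(sI-A-BF)X=BGD,\qquad D\Theta^{-1}\text{ biproper}.
\end{equation}
In that case $CX\Theta^{-1}=H_{F,G}\,D\Theta^{-1}$, and (\ref{hr}) gives
\begin{equation}
\label{equiv}
N_\alpha:=[CX\Theta^{-1}]_{hr}\ \text{ is invertible}\quad\Longleftrightarrow\quad [H_{F,G}]_{hr}\ \text{ is invertible}.
\end{equation}
This $N_\alpha$ is the matrix tested in \cite[(30)]{Vaf}, where $CX\Theta^{-1}$ appears multiplied by the scalar $s^{\tau_m}$. It remains to show that pairs and chain matrices can always be matched.

The first direction is Luenberger's selection of vectors \cite{Luen}, in the polynomial form of Wolovich and Falb \cite{WF}. The selected vectors need not span the state space, so uncontrollable closed loop modes require no separate treatment.

\begin{lem}
\label{lem:pair}
Every pair $(F,G)$ with $G$ monic matches a chain matrix.
\end{lem}

\begin{proof}
Put $\hat A=A+BF$ and $\hat B=BG=[b_1,\dots,b_m]$, and form the sequence
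\[
b_1,\dots,b_m,\ \hat Ab_1,\dots,\hat Ab_m,\ \hat A^2b_1,\dots
\]
Let $\tau_j$ be the least exponent for which $\hat A^{\tau_j}b_j$ is a linear combination of earlier terms. As $\hat B$ is monic, $\tau_j\ge1$. Write this dependence as $q_{j,\tau_j}=0$, where
\[
q_{j,t}=\hat A^t\hat Bd_{j,0}+\hat A^{t-1}\hat Bd_{j,1}+\dots+\hat Bd_{j,t},\qquad 0\le t\le\tau_j,
\]
the $d_{j,t}$ lie in $\R^m$, and $d_{j,0}$ has $1$ in position $j$ and zeros below it. Let $X$ and $D$ have the columns
\[
X_j=\sum_{t=0}^{\tau_j-1}q_{j,t}\,s^{\tau_j-1-t},\qquad D_j=\sum_{t=0}^{\tau_j}d_{j,t}\,s^{\tau_j-t}.
\]
With $q_{j,-1}=0$, we have $q_{j,t}-\hat Aq_{j,t-1}=\hat Bd_{j,t}$ for $0\le t\le\tau_j$. Hence $(sI-\hat A)X=\hat BD$, and $LX=0$ by (\ref{split}). The value of $D\Theta^{-1}$ at infinity is the unit triangular matrix $[d_{1,0},\dots,d_{m,0}]$.

The columns of $Q_B$ are the $q_{j,t}$ with $t<\tau_j$. Each equals $\hat A^tb_j$ plus a combination of earlier terms of the sequence. A nontrivial relation among them would express the latest $\hat A^tb_j$ involved through earlier terms, contrary to $t<\tau_j$. So $Q_B$ is monic. Finally, permute the columns of $X$ and $D$ alike to put the $\tau_j$ in nondecreasing order; this preserves (\ref{key}).
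\end{proof}

For the other direction, let $\mathcal M$ be the list of subsets of $\{1,\dots,\ell\}$ with $\ell-m$ elements. Given $J\in\mathcal M$, the superscript $a$ selects the rows in $J$ of a matrix with $\ell$ rows, and $b$ selects the other $m$ rows. For a chain matrix $X$, put $U=(sK-\Lambda)X$ and $\tilde D=U^b$. The rows $M(s)$ to be appended to the input--state pencil are found from
\begin{equation}
\label{M}
M(s)X(s)=0,\qquad M(s)=(sK^a-\Lambda^a)-Z(sK^b-\Lambda^b)-F^a .
\end{equation}
This is a system of linear equations for the constant matrices $Z$ and $F^a$. A solution defines the preliminary pair $(F_0,G_0)$ by
\begin{equation}
\label{prelim}
F_0^a=F^a,\quad F_0^b=0,\qquad G_0^a=Z,\quad G_0^b=I_m .
\end{equation}
For $Z=0$ these are the formulas \cite[(33), (37)]{Vaf}. As in the standard construction of controllability subspaces \cite{WE}, the feedback is obtained by prescribing its values on independent vectors.

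\begin{lem}
\label{lem:chain}
Let $X$ be a chain matrix, and write $U=\Gamma\Theta+U_0\tilde S$ with $\Gamma$ and $U_0$ constant. Then (\ref{M}) is solvable if and only if $\Gamma^b$ is invertible, and this holds for some $J\in\mathcal M$. For any solution, $\tilde D$ is column reduced and $X$ matches $(F_0,G_0)$.
\end{lem}

\begin{proof}
Column $j$ of $U$ has degree at most $\tau_j$, so $U$ can be written as stated. Comparing the coefficients of $s^{\tau_j}$ in column $j$ of $(sI-A)X=BU$ shows that $B\Gamma$ consists of $m$ distinct columns of $Q_B$. Hence $\Gamma$ has rank $m$, and $\Gamma^b$ is invertible for some $J$.

Equation (\ref{M}) reads $U^a=ZU^b+F^aX$, that is,
\[
\Gamma^a=Z\Gamma^b,\qquad F^aQ_B=U_0^a-ZU_0^b .
\]
Since $\Gamma$ has rank $m$, the first equation is solvable exactly when $\Gamma^b$ is invertible. Since $Q_B$ is monic, the second is solvable for every $Z$. For any solution, $U=F_0X+G_0\tilde D$, and $\tilde D\Theta^{-1}$ tends to the invertible matrix $\Gamma^b$. Thus $\tilde D$ is column reduced, and (\ref{key}) holds for $(F_0,G_0)$ with $D=\tilde D$.
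\end{proof}

\section{The solution of the problem}
\label{sec:solution}

The procedure of \cite{Vaf}, with the two corrections, is the following. In \cite{Vaf} the square system is also subjected to a similarity $[Q_A,Q_B]$, which is undone in the returned pair. It changes no transfer matrix and is left out.

\bigskip
\noindent\begin{minipage}{\textwidth}
\textbf{Decoupling Procedure}\par
\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\textbf{for} $\tau\in\mathcal I$ \textbf{do}\\
\>Form $Q_B$ from (\ref{param}), with undetermined parameters.\\
\>\textbf{if} some parameter values make $Q_B$ monic and $N_\alpha$ invertible \textbf{then}\\
\>\>\textbf{for} $J\in\mathcal M$ \textbf{do}\\
\>\>\>\textbf{if} some such values also make $\tilde D$ column reduced and (\ref{M}) solvable \textbf{then}\\
\>\>\>\>Fix such values, solve (\ref{M}) and form $(F_0,G_0)$ by (\ref{prelim}).\\
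\>\>\>\>Find a decoupling pair $(F_f,G_f)$ of the square system $(A+BF_0,BG_0,C)$.\\
\>\>\>\>\textbf{return} $(F_0+G_0F_f,\ G_0G_f)$\\
\textbf{return} NULL
\end{tabbing}
\vspace{-4mm}\noindent\rule{\textwidth}{0.5pt}
\end{minipage}
\bigskip

Both tests are finite computations. The nonzero rows of $CX\Theta^{-1}$ have orders between $1$ and $\tau_m$. For $r\in\{1,\dots,\tau_m\}^m$, the parameter values for which $\diag\{s^{r_i}\}CX\Theta^{-1}$ is proper form a linear space $\mathcal X_r$, and the value $N_r$ of this matrix at infinity is linear on $\mathcal X_r$. The matrix $N_\alpha$ is invertible exactly when, for some $r$, the parameters lie in $\mathcal X_r$ and $\det N_r\ne0$. So the first test succeeds exactly when, for some $r$, the polynomial
\[
p_r=\det N_r\cdot\det(Q_B^TQ_B)
\]
is not identically zero on $\mathcal X_r$. By Lemma \ref{lem:chain}, the second test is the same with $p_r\det\Gamma^b$ in place of $p_r$. These polynomials have degree at most $2m+2n$. It therefore suffices to evaluate them at the points whose coordinates, in a basis of $\mathcal X_r$, lie in $\{0,1,\dots,2m+2n\}$. This also supplies the parameter values.

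\begin{thm}
\label{main}
Let $(A,B)$ be controllable and $B$ monic. Morgan's problem for (\ref{sys}) has a solution if and only if the Decoupling Procedure, as stated in this section, returns a pair. Every returned pair is a decoupling pair.
\end{thm}

\begin{proof}
Suppose that both tests succeed for some $\tau$ and $J$. By Lemma \ref{lem:chain}, the chosen chain matrix matches $(F_0,G_0)$. By (\ref{equiv}), $[H_{F_0,G_0}]_{hr}$ is invertible, so $(F_f,G_f)$ exists by Lemma \ref{lem:square}. The pair $(F_0+G_0F_f,G_0G_f)$ is the composition of the two feedback laws. Hence the procedure returns a decoupling pair of (\ref{sys}).

Conversely, let $(F,G)$ be a decoupling pair. Then $[H_{F,G}]_{hr}$ is diagonal and invertible. By Lemma \ref{lem:pair}, $(F,G)$ matches a chain matrix $X$. Its type is in $\mathcal I$ by (\ref{adm}). It passes the first test by (\ref{equiv}), and it passes the second test for some $J$ by Lemma \ref{lem:chain}. So the procedure does not return NULL.
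\end{proof}

\begin{rem}
By Lemma \ref{lem:chain}, any values that pass the first test pass the second for some $J$. Thus the problem is solvable if and only if some chain matrix has invertible $N_\alpha$. The loop over $\mathcal M$ amounts to choosing $m$ independent rows of $\Gamma$.
\end{rem}

\section{The two corrections}
\label{sec:examples}

The matrix $Z$ encodes the change of coordinates presupposed in \cite{Vaf}. To see this, let $J$ index those rows of $\Gamma$ that are linear combinations of the rows below them. Then $\Gamma^b$ is invertible, and $Z_{hg}\ne0$, for $h\in J$ and $g\notin J$, implies $g>h$ and hence $\sigma_g\ge\sigma_h$. For $h\in J$ put
\[
\bar x_{h,t}=x_{h,t}-\sum_{g\notin J,\ g>h}Z_{hg}\,x_{g,\,t+\sigma_g-\sigma_h},\qquad
\bar u_h=u_h-\sum_{g\notin J,\ g>h}Z_{hg}\,u_g ,
\]
and keep the other variables. This is again a controller form. In it, each row of $M(s)$ contains $s$ only once, at the end of a block, as \cite[(32)]{Vaf} requires. The change depends on $X$, however, and $X$ is not known when the search begins.

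If the change is omitted, so that $Z=0$ is imposed, then the procedure returns a pair if and only if there is a decoupling pair whose $G$ has $\ell-m$ zero rows. Indeed, the rows in $J$ of the returned matrix $G_0G_f$ are then zero. Conversely, let $(F,G)$ be a decoupling pair with $G^a=0$, and let $X$ match it. By (\ref{split}) and (\ref{key}), $U=FX+GD$. Hence $U^a=F^aX$, which is (\ref{M}) with $Z=0$, and the proof of Theorem \ref{main} applies. The first example shows that this condition on $G$ is a real restriction.

Both examples consist of integrator chains $\xi_h^{(\sigma_h)}=u_h$, with states $\xi_h,\dot\xi_h,\dots,\xi_h^{(\sigma_h-1)}$. They are already in Popov form, and they are right invertible because they can be decoupled.

\begin{exmpl}
Let $\sigma=(1,1,2)$ and
\[
y_1=\xi_1+\xi_2,\qquad y_2=\xi_1+\xi_2+\xi_3 .
\]
The feedback $u_1=\xi_2-v_1$, $u_2=v_1$, $u_3=v_2-v_1$ gives $\ddot y_1=v_1$ and $\ddot y_2=v_2$, so the problem is solvable. For any pair, the coefficient of $s^{-1}$ in $H_{F,G}$ is $CBG$, and both its rows equal $[1,1,0]\,G$. A diagonal matrix with two equal rows is zero. So the image of $G$, for every decoupling pair, is the plane $u_1+u_2=0$, and $G$ has no zero row. With $Z=0$ the procedure therefore returns NULL.
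\end{exmpl}

The elimination rule of \cite{Vaf} works with generic ranks. It scans $N_\alpha$ from the top for a row that depends on the preceding ones, equates the entries of that row to zero as conditions on the parameters, recomputes $N_\alpha$, and repeats. The second example defeats this rule, although it has a solution with $Z=0$.

\begin{exmpl}
Let $\sigma=(1,1,2,3,5)$, so that $n=12$, and
\[
y_1=\xi_3+\ddot\xi_4,\qquad y_2=\xi_1,\qquad y_3=\xi_1+\xi_5 .
\]
The feedback
\[
u_1=\xi_4,\quad u_2=v_2,\quad u_3=v_1-v_2,\quad u_4=\xi_2,\quad u_5=v_3-v_2
\]
gives the transfer matrix $\diag\{s^{-2},s^{-5},s^{-5}\}$.

Let $X$ be any chain matrix with invertible $N_\alpha$. Column $j$ of $CX\Theta^{-1}$ is
\[
s^{-\tau_j}\,[\,w_{3j}+s^2w_{4j},\ \ w_{1j},\ \ w_{1j}+w_{5j}\,]^T .
\]
By (\ref{param}), rows 2 and 3 differ by $O(s^{-5})$. Both must have order at least 5, since otherwise $N_\alpha$ would have two equal rows. They therefore vanish in every column with $\tau_j<5$. As they are independent, $\tau_2,\tau_3\ge5$, and so $\tau_1\le2$. The first column is then $s^{-\tau_1}[w_{31},0,0]^T$. It must give a nonzero column of $N_\alpha$, which forces $\tau=(2,5,5)$ and forces row 1 to have order 2. The $(1,3)$ entry is $\theta s^{-1}+O(s^{-2})$, where $\theta$ is the coefficient of $s^2$ in $w_{43}$. Hence $\theta=0$.

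The rule can thus succeed only for $\tau=(2,5,5)$, and only by imposing $\theta=0$. But it never selects row 1, which is nonzero and has no predecessor. The conditions it draws from rows 2 and 3 involve only the $w_{1j}$ and $w_{5j}$. So $\theta$ remains free, and every $\tau\in\mathcal I$ is rejected.

In this example the order of $y_1$ has to be raised although $y_1$ takes no part in the dependence between the other outputs. That static decoupling can require such extra increases of order was observed in \cite{HL}.
\end{exmpl}

\section{Conclusions}

For a controllable system with monic input matrix, Morgan's problem is solvable exactly when some chain matrix has an invertible matrix $N_\alpha$. This follows from the single identity (\ref{key}), and it proves the theorem of \cite{Vaf} once the change of coordinates is included and the rank test is decided exactly. The admissibility inequalities enter only as a dimension count, and the search over the appended rows never fails. No claim is made that the search is efficient. Internal stability, fixed poles and the structural conditions of \cite{Kucera} have not been treated.

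\begin{thebibliography}{99}

\bibitem{DLM} J. Descusse, J. F. Lafay and M. Malabre, Solution to Morgan's problem, \emph{IEEE Trans. Automat. Control} 33 (1988), 732--739.

\bibitem{FW} P. L. Falb and W. A. Wolovich, Decoupling in the design and synthesis of multivariable control systems, \emph{IEEE Trans. Automat. Control} 12 (1967), 651--659.

\bibitem{HL} A. N. Herrera and J. F. Lafay, New results about Morgan's problem, \emph{IEEE Trans. Automat. Control} 38 (1993), 1834--1838.

\bibitem{HM} A. Herrera and S. Mondi\'e, On the complete controllability indices assignment problem, \emph{IEEE Trans. Automat. Control} 46 (2001).

\bibitem{Heymann} M. Heymann, Controllability indices and feedback simulation, \emph{SIAM J. Control Optim.} 14 (1976), 769--789.

\bibitem{Kailath} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{Kous} T. G. Koussiouris, A frequency domain approach to the block decoupling problem I, \emph{Internat. J. Control} 29 (1979).

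\bibitem{Kucera} V. Ku\v{c}era, Diagonal decoupling of linear systems by static-state feedback, \emph{IEEE Trans. Automat. Control} 62 (2017), 6250--6265.

\bibitem{Luen} D. G. Luenberger, Canonical forms for linear multivariable systems, \emph{IEEE Trans. Automat. Control} 12 (1967), 290--293.

\bibitem{Morgan} B. S. Morgan, The synthesis of linear multivariable systems by state variable feedback, \emph{IEEE Trans. Automat. Control} 9 (1964), 405--411.

\bibitem{Vaf} D. Vafiadis, A matrix pencil approach to the Morgan's problem, arXiv:2401.07157 (2024).

\bibitem{WE} M. E. Warren and A. E. Eckberg, On the dimensions of controllability subspaces: a characterization via polynomial matrices and Kronecker invariants, \emph{SIAM J. Control} 13 (1975), 434--445.

\bibitem{WF} W. A. Wolovich and P. L. Falb, On the structure of multivariable systems, \emph{SIAM J. Control} 7 (1969), 437--451.

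\bibitem{Xiao} Q. Xiao, Solution to Morgan's problem, arXiv:2201.02908 (2022).

\end{thebibliography}

\end{document}
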